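# Optimal risk of kernel algorithms with labelled and unlabelled examples under Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well any algorithm that sees its inputs only through a kernel can learn from $m$ labelled examples among $\tilde m$ inputs, when the design and the noise are Gaussian. The spectrum of the kernel is arbitrary, and the prior is an arbitrary coordinatewise bound on the coefficients of the target in the eigenbasis. Up to universal constants, and after truncation at the noise variance, the optimal risk is given by an explicit formula. It is the classical risk for a known eigenbasis, evaluated after the energy of the target has been redistributed by a stochastic matrix of Cauchy shape. A thresholded spectral estimator, which knows neither the spectrum nor the prior, attains this risk up to a logarithmic factor and a term of order $1/m$, at bounded signal-to-noise ratio. For eigenvalues $j^{-1/s}$ and unit signal and noise, the optimal risk for the $j$-th eigenfunction has order $\min\{1,\ 1/m+j/\sqrt{m\tilde m}\}$. Under sparse source conditions, unlabelled examples can improve the rate polynomially even for targets inside the hypothesis space.

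## 1. Introduction

We work in the semi-supervised regression framework of Caponnetto [1]. The inputs $x_1,\dots,x_{\tilde m}$ are drawn independently from $\rho_X$, and the first $m\ge1$ of them carry labels. The estimator is evaluated at a further independent input $x_n$, where $n=\tilde m+1$. The kernel and the target function have the expansions

$$K(x,x')=\sum_j\lambda_je_j(x)e_j(x'),\qquad f_{\mathcal H}=\sum_j a_je_j .$$

The index set is finite or countable, $\lambda_1\ge\lambda_2\ge\dots>0$, $\sum\lambda_j<\infty$ and $\sum a_j^2<\infty$. The target need not belong to the RKHS $\mathcal H$.

In [1] these two sequences are summarized by a source exponent $r$ and a capacity exponent $s$. Regularization operators are shown there to reach the squared error $m^{-2r/(2r+s)}$ when $r+s\ge\frac12$ and enough unlabelled inputs are available. We ask for the best performance of *any* kernel method given the *whole* sequences, and for its dependence on the number of unlabelled inputs.

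We replace the boundedness assumptions of [1] by the *Gaussian design* model, which is common in the study of learning curves [6, 7]. Throughout the paper, the variables $e_j(x)$, for $x\sim\rho_X$, are independent standard Gaussians, and

$$y_i=f_{\mathcal H}(x_i)+\sigma\varepsilon_i,\qquad \sigma>0,$$

with independent standard Gaussian noise. This describes the linear kernel on a Hilbert space with any centered Gaussian marginal.

Let $Z=(e_j(x_i))_{i\le n,\,j}$, with columns $z_j\in\mathbb R^n$, and put

$$\mathbf K=\frac1n\big(K(x_i,x_{i'})\big)_{i,i'\le n}=\frac1n\sum_j\lambda_jz_jz_j^\top,\qquad F=Za=\big(f_{\mathcal H}(x_i)\big)_{i\le n}.$$

A *kernel algorithm* is any measurable prediction $\psi(\mathbf K,y_1,\dots,y_m)$ of $F_n$. This includes all regularization operators of [1], with any data-driven choice of their parameter. We study

$$\mathcal R(a)=\inf_\psi\ \sup_{a':\,|a'_j|\le|a_j|\ \forall j}\ \mathbb E_{a'}\big(\psi(\mathbf K,y)-F_n\big)^2. \tag{1}$$

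The marginal is fixed in (1), and $\psi$ may depend on $(\lambda_j)$, $(a_j)$ and $\sigma$.

The results are expressed through the relative distances between eigenvalues. Define

$$\varrho_{jk}=\Big|\frac{\lambda_j}{\lambda_k}-1\Big|,\qquad \varphi_j(\eta)=\frac1n\sum_k\frac1{\varrho_{jk}^2+\eta^2},\quad \eta>0. \tag{2}$$

The function $\varphi_j$ decreases continuously from $+\infty$ to $0$. Let $\eta_j$ solve $\varphi_j(\eta_j)=1$, and set

$$W_{jk}=\frac1{n(\varrho_{jk}^2+\eta_j^2)},\qquad b_k=\sum_ja_j^2W_{jk},\qquad \Psi(t)=\sum_k\min\{t,b_k\}. \tag{3}$$

Each row of $W$ sums to one, so $\sum_k b_k=\|f_{\mathcal H}\|_\rho^2$. The number of inputs enters through $W$. The number of labels will enter through $t=\sigma^2/m$.

Later work on the priors of [1] removed the need for unlabelled data when $2r+s>1$ [3], and in further cases under embedding conditions [4, 5]. Minimax lower bounds for such priors go back to [2]. Bounds that depend on the full spectrum and target are available for particular algorithms, such as ridge regression and gradient descent [8, 9]. Regression on selected empirical eigenfunctions was proposed in [10, 11, 12], and limitations of rotation-invariant algorithms in high dimension were shown in [13]. We know of no published characterization of (1) for general spectra and finite $\tilde m$.

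Section 2 states the characterization and evaluates it for a single eigenfunction. Section 3 gives an adaptive estimator and the rates under sparse source conditions. Sections 4 and 5 contain the proofs of the two theorems. The letters $c,C$ denote positive universal constants, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

## 2. Risk bounds for arbitrary kernel algorithms

**Theorem 1.** *In the Gaussian model of Section 1, for every spectrum, every $a\in\ell^2$, every $\sigma>0$ and all $\tilde m\ge m\ge1$,*

$$\mathcal R(a)\ge\frac1{22}\,\Psi\Big(\frac{\sigma^2}m\Big),\qquad \min\{\mathcal R(a),\sigma^2\}\le C\,\Psi\Big(\frac{\sigma^2}m\Big).$$

*In particular $\mathcal R(a)\asymp\Psi(\sigma^2/m)$, with universal constants, whenever $\mathcal R(a)\le\sigma^2$. This holds, for example, if $\|f_{\mathcal H}\|_\rho\le\sigma$.*

No decay, gap or regularity condition is imposed on the spectrum beyond summability. When the optimal risk exceeds the noise variance, we claim only the lower bound. Three remarks help to interpret the result.

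First, for a simple spectrum $W$ tends to the identity as $\tilde m\to\infty$. The formula then becomes $\sum_j\min\{a_j^2,\sigma^2/m\}$, the order of the minimax risk over a hyperrectangle in the sequence model [14]. For finite $\tilde m$, the matrix $W$ accounts for the whole cost of not knowing the eigenbasis. Its shape resembles the limiting overlaps between sample and population eigenvectors in [15].

Second, for the linear kernel on $\mathbb R^d$, the lower bound applies to *all* estimators if the prior contains all rotations of the problem. Indeed, averaging an estimator over rotations of its inputs gives a kernel algorithm, and by convexity it does not increase the maximal risk.

Third, the formula shows why smoothly decaying coefficients conceal the effect of unlabelled data. Let $\lambda_k=k^{-1/s}$ with $s\in(0,1)$. Then

$$\varrho_{jk}\ge|k-j|/j\quad\text{for all }k,\qquad \varrho_{jk}\le C_s|k-j|/j\quad\text{for }k\le2j. \tag{4}$$

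Hence $\sum_{k>2J}W_{jk}\le J/n$ for $j\le J$. If $\|f_{\mathcal H}\|_\rho\le\sigma$, it follows that $\Psi(\sigma^2/m)\le3J\sigma^2/m+\sum_{j>J}a_j^2$ for every $J\ge0$. For nonincreasing $|a_j|$, this matches the lower bound for a known marginal (Proposition 1), already at $\tilde m=m$.

For targets concentrated on few eigenfunctions the picture is different.

**Corollary 1.** *Let $\lambda_k=k^{-1/s}$ with $s\in(0,1)$, and let $f_{\mathcal H}=\alpha e_j$ with $0<\alpha\le\sigma$. With constants depending only on $s$,*

$$\mathcal R(a)\asymp\min\Big\{\alpha^2,\ \frac{\sigma^2}m+\frac{\sigma\alpha\, j}{\sqrt{m\tilde m}}\Big\}.$$

*Proof.* Put $t=\sigma^2/m$ and $\gamma=\alpha j/\sqrt{nt}\le j$. By (4), $b_k\le t\gamma^2/(k-j)^2$ for $k\neq j$. Therefore

$$\Psi(t)\le\min\{\alpha^2,\ t(1+4\gamma)\}. \tag{5}$$

If $b_j\le t$, then all $b_k\le t$ and $\Psi(t)=\alpha^2$. Otherwise $\eta_j<\gamma/j$, and (4) gives $b_k\ge c_st$ for $j\le k\le j+\gamma$. So (5) is sharp up to a constant, and Theorem 1 applies. ∎

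At unit signal-to-noise ratio, a small fixed relative error on $e_j$ therefore requires of order $j$ labels in the supervised case. With of order $j^2$ inputs, a bounded number of labels suffices. Between these extremes, the relevant quantity is the product $m\tilde m$.

## 3. Risk bounds for an adaptive method

The estimator behind Theorem 1 uses the spectrum and the prior. We now describe one that needs only a number $M$ with $M^2\ge\|f_{\mathcal H}\|_\rho^2+\sigma^2$.

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of $\mathbf K$, with orthonormal eigenvectors $v_1,\dots,v_n$. Put $m'=\lceil m/2\rceil$. As in [1], complete the labels with zeros:

$$\tilde y_i=\frac n{m'}\,y_i\quad (i\le m'),\qquad \tilde y_i=0\quad (m'<i\le n).$$

With a sufficiently large universal constant $C_1$, define

$$\tau^2=C_1\frac{M^2\log n}m,\qquad \hat c_k=\frac{\langle\tilde y,v_k\rangle}{\sqrt n},\qquad \hat F=\sqrt n\sum_{k:\ \hat\lambda_k>0,\ |\hat c_k|>2\tau}\hat c_kv_k. \tag{6}$$

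If $\tau>M$, set $\hat F=0$ instead. The prediction is $\hat F_n$.

This estimator has the form $G(T_{\tilde{\mathbf x}})g_{\mathbf z}$ of [1], with the query point added to the unlabelled inputs. The filter $G$ inverts the eigenvalues selected by hard thresholding [16] and discards the others.

**Theorem 2.** *In the Gaussian model of Section 1, if $M^2\ge\|f_{\mathcal H}\|_\rho^2+\sigma^2$, then*

$$\mathbb E(\hat F_n-F_n)^2\le C\,\Psi\Big(\frac{M^2\log n}m\Big)+C\,\frac{M^2}m .$$

*If $\|f_{\mathcal H}\|_\rho\le\sigma$ and $M^2=2\sigma^2$, the right side is at most $C\big(\mathcal R(a)\log n+\sigma^2/m\big)$.*

The source condition of [1] bounds the $\ell^2$ norm of $(\lambda_j^{-r}a_j)$. Its sparse analogue is

$$\mathcal F_{r,p}=\Big\{a:\ \sum_j|\lambda_j^{-r}a_j|^p\le1\Big\},\qquad 0<p\le1 .$$

**Corollary 2.** *Let $\lambda_j=j^{-1/s}$ with $s\in(0,1)$, and let $\sigma=1$, $r>0$, $p\in(0,1]$. Put*

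$$\epsilon(m,\tilde m)=m^{-1+\frac{sp}{2(s+rp)}}+(m\tilde m)^{-\frac r{r+s}}.$$

*Up to constants depending on $r,s,p$, every kernel algorithm has maximal risk at least $\epsilon(m,\tilde m)$ over $\mathcal F_{r,p}$. The estimator (6) with $M^2=2$ has maximal risk at most $\epsilon(m,\tilde m)\log n$, up to such a constant.*

*Proof.* Write $\beta=r/s$ and $J=m^{p/(2+2\beta p)}$, so that the first term of $\epsilon$ is $J/m$. The class is closed under decreasing the moduli of the coefficients.

For the first term of the lower bound, apply Proposition 1 below with $a_j=m^{-1/2}\mathbf 1_{j\le J}$. For the second, apply Corollary 1 with $j=\lceil(mn)^{1/(2+2\beta)}\rceil$ and $\alpha=j^{-\beta}$.

For the upper bound, subadditivity of $\min\{t,\cdot\}$ and (5) give

$$\Psi(1/m)\le\sum_j\min\{a_j^2,1/m\}+4\sum_j\min\big\{a_j^2,\ |a_j|\,j/\sqrt{mn}\big\}.$$

The first sum is at most $J/m+m^{p/2-1}J^{-\beta p}=2J/m$. Since $\sum_j j^\beta|a_j|\le1$, the second sum is at most $\sup_j\min\{j^{-2\beta},j^{1-\beta}/\sqrt{mn}\}$. This is at most $(mn)^{-\beta/(1+\beta)}$ if $\beta\le1$, and at most $1/m$ otherwise. Theorem 2 concludes the proof. ∎

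For example, take $r=p=\frac12$ and $s=\frac9{10}$, so that all targets lie in $\mathcal H$. Up to a logarithm, the optimal rate is $m^{-5/7}$ without unlabelled inputs, and it improves to $m^{-37/46}$ with polynomially many.

## 4. Proof of Theorem 1

Throughout this section $t=\sigma^2/m$. Propositions 1 and 2 give the lower bound, and Propositions 3 to 6 prepare the upper bound. The first is a standard argument of Assouad type.

**Proposition 1.** $\mathcal R(a)\ge\frac1{15}\sum_j\min\{a_j^2,t\}$, *and the same bound holds for estimators that observe $Z$.*

*Proof.* Let $\alpha_j=\min\{|a_j|,\sqrt t\}$, and take coefficients $\omega_j\alpha_j$ with independent uniform signs $\omega_j$. The last row of $Z$ is independent of the signs and of the labelled sample. So the Bayes risk given $(Z,y)$ is $\sum_j\alpha_j^2\,\mathbb E\operatorname{Var}(\omega_j\mid Z,y)$.

Reveal all signs except $\omega_j$. The two remaining hypotheses have densities $g_\pm$ with Kullback–Leibler divergence $2\alpha_j^2/t\le2$. By the Bretagnolle–Huber inequality [17, Lemma 2.6], the expected posterior variance is

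$$\int\frac{2g_+g_-}{g_++g_-}\ge\int\min\{g_+,g_-\}\ge\tfrac12e^{-2}\ge\tfrac1{15}.\qquad∎$$

The next bound uses infinitesimal rotations that preserve $\mathbf K$. Wahl [18] used information inequalities along rotations to obtain lower bounds for principal components. Here the rotation depends on the query point and is compensated in the label noise.

**Proposition 2.** *Let $b'_k=\sum_{j\ne k}a_j^2W_{jk}$. Then*

$$\mathcal R(a)\ge\tfrac17\,Q,\qquad Q=\sum_{k:\,a_k^2\le t}\min\{t,b_k'\}.$$

*Proof.* By monotone convergence, we may restrict $j$ and $k$ to a finite set in $b'_k$, in $Q$ and in the sums below. We may assume $Q>0$. Put

$$q_k=\min\{1,t/b'_k\}\,\mathbf 1_{a_k^2\le t},\qquad c_{jk}=q_ka_jW_{jk},\qquad \mu_{jk}=\lambda_j/\lambda_k,\qquad \xi_k=Z_{nk}.$$

Then $Q=\sum_{j\ne k}q_ka_j^2W_{jk}$.

The vector field $L_{jk}=z_k\cdot\nabla_{z_j}-\mu_{jk}\,z_j\cdot\nabla_{z_k}$ satisfies $L_{jk}\mathbf K=0$ and $L_{jk}F=a_jz_k-\mu_{jk}a_kz_j$. Writing $\mathbf e_k$ for the coordinate vectors, define

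$$h=\sum_{j\ne k}c_{jk}\xi_k\,(a_j\mathbf e_k-\mu_{jk}a_k\mathbf e_j),\qquad \mathcal D=\sum_{j\ne k}c_{jk}\xi_kL_{jk}-\frac1\sigma\sum_{i\le m}(Zh)_i\,\partial_{\varepsilon_i}.$$

Then $\mathcal D\mathbf K=0$, $\mathcal Dy=0$ and $\mathbb E\,\mathcal DF_n=\mathbb E\langle\xi,h\rangle=Q$.

Gaussian integration by parts gives $\mathbb E\,\mathcal Dg=\mathbb E[g\,\Xi]$ for smooth $g$ such that $g$ and its gradient have polynomial growth. Since $L_{jk}$ is divergence free and $L_{jk}\xi_k=-\mu_{jk}\xi_j$, the weight is

$$\Xi=\sum_{j\ne k}c_{jk}\big[(1-\mu_{jk})\,\xi_k\langle z_j,z_k\rangle+\mu_{jk}\xi_j\big]-\frac1\sigma\sum_{i\le m}\varepsilon_i(Zh)_i .$$

For smooth compactly supported $\psi$ we obtain

$$\mathbb E\big[(F_n-\psi(\mathbf K,y))\,\Xi\big]=Q. \tag{7}$$

By density, (7) holds for every square integrable $\psi(\mathbf K,y)$.

It remains to bound $\mathbb E\,\Xi^2$. With $s_{jk}=\sum_{i<n}Z_{ij}Z_{ik}$, the bracket in $\Xi$ equals

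$$(1-\mu_{jk})\big[\xi_ks_{jk}+\xi_j(\xi_k^2-1)\big]+\xi_j .$$

The variables $\xi_ks_{jk}$ and $\xi_j(\xi_k^2-1)$, over ordered pairs $j\ne k$, the variables $\xi_j$, and the noise term are mutually orthogonal. Hence

$$\mathbb E\,\Xi^2=(n+1)\sum_{j\ne k}c_{jk}^2\varrho_{jk}^2+\sum_ja_j^2\Big(\sum_{k\ne j}q_kW_{jk}\Big)^2+\frac{\mathbb E\|h\|^2}t .$$

The first term is at most $\frac32Q$, because $W_{jk}\varrho_{jk}^2\le1/n$. The second is at most $Q$, because $W$ is stochastic. For the third, $W_{jk}\mu_{jk}^2\le2W_{jk}(1+\varrho_{jk}^2)\le3$, and so

$$\mathbb E\|h\|^2=\sum_k(q_kb'_k)^2+\sum_{j\ne k}a_k^2c_{jk}^2\mu_{jk}^2\le tQ+3tQ.$$

Thus $\mathbb E\,\Xi^2\le7Q$, and the Cauchy–Schwarz inequality in (7) gives the claim. ∎

We use the following standard inequality without proof. It is the Hanson–Wright inequality combined with a net of the sphere [19, Sections 4.4 and 6.2].

**Proposition 3.** *Let $A$ be a fixed symmetric matrix, or a self-adjoint trace class operator on $\ell^2$. Let $Y$ have $N$ columns and independent standard Gaussian entries. For $u>0$, with probability at least $1-2e^{-u}$,*

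$$\|Y^\top AY-(\operatorname{Tr}A)I\|\le C\big(\|A\|_2\sqrt{N+u}+\|A\|(N+u)\big).$$

For a set $B$ of indices, write $\mathbf K_B=\frac1n\sum_{k\in B}\lambda_kz_kz_k^\top$. The next result says that a gap in the population spectrum produces a gap in the empirical spectrum at the same *index*, although its position may move by much more than its width. It is a nonasymptotic relative of the exact separation theorem of Bai and Silverstein [20]. The idea of moving a point so as to control the trace of the resolvent comes from the barrier method [21].

**Proposition 4.** *There is a universal $\phi_0\in(0,1)$ with the following property. Let $0<\eta\le\frac12$, and suppose that $\varrho_k:=|1/\lambda_k-1|\ge\eta$ for all $k\in B$ and that*

$$\phi:=\frac1n\sum_{k\in B}\varrho_k^{-2}\le\phi_0 .$$

*Then there are an event $\Omega$ with $\mathbb P(\Omega^c)\le C(\phi+1/n)$ and a real random variable $\zeta$, both determined by $(z_k)_{k\in B}$, such that on $\Omega$ the resolvent $R=(\zeta-\mathbf K_B)^{-1}$ exists and:*

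1. *the number of eigenvalues of $\mathbf K_B$ above $\zeta$ is $\#\{k\in B:\lambda_k>1\}$;*
2. *$\operatorname{Tr}R=n$, $\ \|R\|\le32/\eta$ and $\|R\|_2^2\le2n$.*

*Moreover $\mathbb E\big[\|R-I\|_2^2\,\mathbf 1_\Omega\big]\le Cn\phi$.*

*Proof.* For a symmetric matrix $R$, let $v(R)=\min_{x\in\mathbb R}\|R-xI\|_2^2/n$ be the variance of its eigenvalues. If $\operatorname{Tr}R=n$, then $v(R)=\|R-I\|_2^2/n$ and $\|R\|_2^2=n(1+v(R))$.

**Step 1: recentering.** Suppose that $R=(\zeta-H)^{-1}$ satisfies $\|R\|\le L$ and $|\frac1n\operatorname{Tr}R-1|\le\beta$, where $L\ge1$ and $\beta L\le\frac18$. Replacing $\zeta$ by $\zeta+h$ sends each eigenvalue $x$ of $R$ to $x/(1+hx)$. For $|h|\le4\beta$, no eigenvalue of $H$ is crossed. In this range, the derivative in $h$ of the normalized trace is at most $-\frac49(1-\beta)^2\le-\frac14$.

So some $h$ with $|h|\le4\beta$ gives a resolvent $R^\circ$ of trace $n$. The bounds on the size and on the Lipschitz constant of $x\mapsto x/(1+hx)$ over $[-L,L]$ yield

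$$\|R^\circ\|\le(1-4\beta L)^{-1}L,\qquad v(R^\circ)\le(1-4\beta L)^{-4}\,v(R). \tag{8}$$

**Step 2: small eigenvalues.** Let $B_0=\{k\in B:\lambda_k\le c_0\}$, where $c_0\le\frac12$ is a small universal constant, and put $\bar\lambda=\frac1n\sum_{B_0}\lambda_k$. Since $\sum_{B_0}\lambda_k^2\le n\phi$, Proposition 3 with $N=u=n$ gives

$$\|\mathbf K_{B_0}-\bar\lambda I\|\le C(\sqrt\phi+c_0)\le\tfrac1{20}$$

with probability at least $1-2e^{-n}$, provided $c_0$ and $\phi_0$ are small.

Put $V_0=\|\mathbf K_{B_0}-\bar\lambda I\|_2^2/n$. From $\mathbb E\|z_kz_k^\top-I\|_2^2=n^2+n$ we get $\mathbb EV_0\le2\phi$. On the event above, start from $\zeta=\bar\lambda+1$ and apply Step 1 with $L=\frac{20}{19}$ and $\beta=\frac1{19}$. The resulting point has no eigenvalue of $\mathbf K_{B_0}$ above it. Its resolvent has trace $n$, norm at most $2$, and variance at most $4V_0\le\frac1{100}$.

**Step 3: the other eigenvalues, from far to near.** For $l\ge1$, put $\delta_l=2^{-l}$ and

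$$B_l=\{k\in B\setminus B_0:\ \delta_l<\min\{\varrho_k,1\}\le2\delta_l\},\qquad \theta_l=\frac{|B_l|}{n\delta_l^2}.$$

On $B\setminus B_0$ we have $\min\{\varrho_k,1\}\ge c_0\varrho_k$, so $\sum_l\theta_l\le4\phi/c_0^2$. We take $\phi_0$ so small that this sum is at most $\theta_0$, a small universal constant fixed by the requirements below.

We add the blocks $B_l$ in order. After block $l$, we maintain the eigenvalue count in item 1 for the columns added so far, together with

$$\operatorname{Tr}R=n,\qquad \|R\|\le16/\delta_l,\qquad v(R)\le1. \tag{9}$$

Step 2 gives this for $l=0$, with $\delta_0=1$. An empty block requires no change.

Consider a nonempty block. Write $\delta=\delta_l$ and $N=|B_l|$, let $Y$ be the matrix of its columns, and let $\Lambda$ be the diagonal matrix of its eigenvalues. Let $R=(\zeta-H)^{-1}$ be the current resolvent. It is independent of $Y$, and $\|R\|\le8/\delta$, $\|R\|_2^2\le2n$.

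Apply Proposition 3 to $R$ and to $R^2$ with $u=\theta_0n\delta^2\ge N$. For small $\theta_0$ we get

$$\|Y^\top RY/n-I\|\le C\sqrt{\theta_0}\,\delta\le\delta/2,\qquad \|Y^\top R^2Y/n\|\le2+C\sqrt{\theta_0}\le3,$$

except with probability $4e^{-u}\le4/u\le4\theta_l/\theta_0$.

The diagonal entries of $\Lambda^{-1}-I$ have modulus greater than $\delta$. So $\Gamma=\Lambda^{-1}-Y^\top RY/n$ satisfies $\|\Gamma^{-1}\|\le2/\delta$, and it has exactly $\#\{k\in B_l:\lambda_k>1\}$ negative eigenvalues. Compute the inertia of

$$\begin{pmatrix}\zeta-H&Y/\sqrt n\\ Y^\top/\sqrt n&\Lambda^{-1}\end{pmatrix}$$

through each of its two Schur complements. This shows that adding $Y\Lambda Y^\top/n$ to $H$ increases the number of eigenvalues above $\zeta$ by exactly that amount.

By the Woodbury identity, the new resolvent is $R+\Delta$, where

$$\Delta=RY\Gamma^{-1}Y^\top R/n,\qquad \operatorname{rank}\Delta\le N,\qquad\|\Delta\|\le6/\delta .$$

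Consequently

$$v(R+\Delta)\le v(R)+\frac Nn\big(2\|R-I\|\,\|\Delta\|+\|\Delta\|^2\big)\le v(R)+144\,\theta_l .$$

Apply Step 1 with $L=14/\delta$ and $\beta=6N/(n\delta)$, so that $\beta L=84\theta_l$. By (8), for small $\theta_0$, the recentered resolvent has norm at most $16/\delta$. Its variance is at most $(1-336\theta_l)^{-4}(v(R)+144\theta_l)$.

The product of the factors $(1-336\theta_l)^{-4}$ over all $l$ is at most $2$. So the variance never exceeds

$$8V_0+288\sum_l\theta_l\le1. \tag{10}$$

This completes the induction. Nonempty blocks have $\delta_l\ge\eta/2$, so (9) gives item 2. The failure probabilities sum to at most $C(\phi+1/n)$. Taking the expectation of the left side of (10) gives the last assertion. ∎

Almost surely $\mathbf K$ has the largest possible rank, and its nonzero eigenvalues are simple. For a set $A$ of population indices, the projector

$$P_A=\sum_{k\in A,\ k\le n}v_kv_k^\top$$

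is therefore a function of $\mathbf K$. We write $P_A^\perp=I-P_A$. We also put $A_j(\eta)=\{k:\varrho_{jk}<\eta\}$, which is a finite interval of indices containing $j$.

The next estimate involves only squares of inverse gaps. This is what allows it to match Proposition 2 for every spectrum. The relative perturbation bounds of [22, 23] require control of sums of first powers.

**Proposition 5.** *For every $j$ and every $\eta>0$ such that $A=A_j(\eta)$ has at most $n/4$ elements,*

$$\mathbb E\|P_A^\perp z_j\|^2\le Cn\,\varphi_j(\eta).$$

*Proof.* Rescale so that $\lambda_j=1$. Let $B$ be the complement of $A$, and write $N=|A|$ and $\varphi=\varphi_j(\eta)$. By (2),

$$\frac1{n\eta^2}\le\varphi,\qquad \frac N{n\eta^2}\le2\varphi,\qquad \frac1n\sum_{k\in B}\varrho_{jk}^{-2}\le2\varphi. \tag{11}$$

Since $\mathbb E\|z_j\|^2=n$, we may assume that $\varphi$ is below any fixed universal constant. Let $\bar\eta\ge2$ be a large universal constant.

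**Case $\eta\le\frac12$.** Apply Proposition 4 to $B$. We have $A=\{k_0+1,\dots,k_0+N\}$, where $k_0=\#\{k\in B:\lambda_k>1\}$. The matrix $\mathbf K-\mathbf K_B$ is positive semidefinite of rank at most $N$. So on $\Omega$, interlacing gives

$$\hat\lambda_k\ge\zeta+\eta/32\quad(k\le k_0),\qquad \hat\lambda_k\le\zeta-\eta/32\quad(k>k_0+N).$$

With $w=Rz_j$, it follows that

$$\|P_A^\perp z_j\|\le\|(R-I)z_j\|+\frac{32}\eta\,\|(\zeta-\mathbf K)w\|, \tag{12}$$

where

$$(\zeta-\mathbf K)w=\Big(1-\frac{z_j^\top Rz_j}n\Big)z_j-\frac1n\sum_{k\in A\setminus\{j\}}\lambda_kz_kz_k^\top w .$$

Condition on the columns in $B$. Since $\operatorname{Tr}R=n$, the Cauchy–Schwarz inequality and the fourth moment bound for Gaussian quadratic forms show that the first term has second moment at most $C\|R\|_2^2/n\le C$.

On $A$ we have $\lambda_k\le2$. So, given $w$, the second term has second moment at most

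$$\Big(\frac{4N^2}{n^2}+\frac{4N(n+1)}{n^2}\Big)\|w\|^2 .$$

As $\mathbb E\|w\|^2\le2n$, this contributes at most $CN$.

By (12), the contribution of $\Omega$ is at most $C(n\varphi+N/\eta^2)$. The event $\Omega^c$ is independent of $z_j$ and contributes $n\,\mathbb P(\Omega^c)$. Both quantities are at most $Cn\varphi$, by (11).

**Case $\frac12<\eta\le\bar\eta$.** This follows from the first case, because $A\supset A_j(\frac12)$ and $\varphi_j(\frac12)\le4\bar\eta^2\varphi$.

**Case $\eta>\bar\eta$.** Now $A=\{1,\dots,N\}$. On $B$ we have $\lambda_k\le1/\eta$, and $\sum_B\lambda_k^2\le2n\varphi$. Put $\bar\lambda=\frac1n\sum_B\lambda_k$ and $\Delta=\mathbf K_B-\bar\lambda I$. By Proposition 3, with probability at least $1-2e^{-u}$,

$$\|\Delta\|\le C\Big(\sqrt{\varphi\,(1+u/n)}+\frac{1+u/n}\eta\Big).$$

Integration gives $\mathbb E\|\Delta\|^2\le C(\varphi+\eta^{-2})$. For large $\bar\eta$ and small $\varphi$, the same bound and (11) give

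$$\mathbb P(\|\Delta\|>\tfrac12)\le2\exp\big(-cn\min\{1/\varphi,\eta\}\big)\le C\varphi .$$

Let $z^\perp$ be the component of $z_j$ orthogonal to the other columns in $A$, and put $w=nz^\perp/\|z^\perp\|^2$. Then $\mathbf K_Aw=z_j$. Since $\|z^\perp\|^2$ has the law $\chi^2_{n-N+1}$,

$$\mathbb E\|w\|^2=\frac{n^2}{n-N-1}\le2n,\qquad \mathbb E\|w-z_j\|^2=\frac{n(N+1)}{n-N-1}\le4N .$$

Interlacing gives $|\hat\lambda_k-\bar\lambda|\le\|\Delta\|$ for $k>N$. From $z_j=(\mathbf K-\bar\lambda I)w-\Delta w$ we obtain

$$\|P_A^\perp z_j\|\le\|\Delta\|\big(\|P_A^\perp z_j\|+\|w-z_j\|\big)+\|\Delta w\| .$$

When $\|\Delta\|\le\frac12$, the first term on the right can be absorbed on the left. The matrix $\Delta$ is independent of $(w,z_j)$, and

$$\mathbb E\|\Delta w\|^2=\frac{n+1}{n^2}\sum_B\lambda_k^2\ \mathbb E\|w\|^2\le8n\varphi .$$

Altogether $\mathbb E\|P_A^\perp z_j\|^2\le C\big(N\varphi+N\eta^{-2}+n\varphi\big)\le Cn\varphi$. ∎

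A maximal function argument now combines these estimates without a logarithmic loss.

**Proposition 6.** *For every set $S$ of indices with $|S|\le n/8$, there is a set $S^+$, depending only on $S$, such that $|S^+|\le4|S|$ and*

$$\frac1n\,\mathbb E\|P_{S^+}^\perp F\|^2\le C\sum_{k\notin S}b_k .$$

*Proof.* Call a finite interval of indices *heavy* if at least half of its elements belong to $S$. Let $S^+$ be the union of the heavy intervals. A minimal subfamily with the same union covers each index at most twice, so $|S^+|\le4|S|$.

Changing the sign of one column of $Z$ preserves both $\mathbf K$ and the law of $Z$. Cross terms therefore vanish, and

$$\mathbb E\|P_{S^+}^\perp F\|^2=\sum_ja_j^2\,\mathbb E\|P_{S^+}^\perp z_j\|^2 .$$

It suffices to prove that $\mathbb E\|P_{S^+}^\perp z_j\|^2\le Cn\,\pi_j$, where $\pi_j=\sum_{k\notin S}W_{jk}$. This is trivial if $\pi_j\ge\frac14$, so assume $\pi_j<\frac14$.

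Let $d\nu_\eta(x)=2x(x^2+\eta^2)^{-2}dx$ on $(0,\infty)$. Then $n\varphi_j(\eta)=\int|A_j(x)|\,d\nu_\eta(x)$. The integrand is nondecreasing, and half of the mass of $\nu_\eta$ lies on $x>\eta$. Therefore, if no interval $A_j(x)$ with $x>\eta$ is heavy,

$$\varphi_j(\eta)\le\frac4n\int|A_j(x)\setminus S|\,d\nu_\eta(x)=\frac4n\sum_{k\notin S}\frac1{\varrho_{jk}^2+\eta^2}. \tag{13}$$

For $\eta=\eta_j$ this would give $1\le4\pi_j$. So $A_j(x)$ is heavy for some $x>\eta_j$.

Suppose first that such $x$ are unbounded. Then there are at most $2|S|$ indices in total, and all belong to $S^+$. In that case $P_{S^+}^\perp z_j=0$.

Otherwise there is a largest such value $x=\eta^*$, since $A_j(x)$ is locally constant from the left. Then $A_j(\eta^*)\subset S^+$ and $|A_j(\eta^*)|\le2|S|\le n/4$. Since $\eta^*>\eta_j$, inequality (13) gives $\varphi_j(\eta^*)\le4\pi_j$. Proposition 5 concludes the proof. ∎

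*Proof of Theorem 1.* **Lower bound.** Since $b_k\le a_k^2+b'_k$, Propositions 1 and 2 give

$$\Psi(t)\le\sum_k\min\{a_k^2,t\}+Q\le22\,\mathcal R(a).$$

**Upper bound.** We may assume $\Psi(t)\le\sigma^2/16$. Then $S=\{k:b_k>t\}$ has at most $m/16$ elements. Let $U$ be the range of $P_{S^+}$. Its dimension $D\le4|S|\le m/4$ is deterministic.

If $D=0$, we predict $0$, and Proposition 6 gives the claim. Otherwise, let $\hat u\in U$ minimize $\sum_{i\le m}(y_i-u_i)^2$, and predict $\hat u_n$. This is a kernel algorithm.

Extend the noise to all $n$ points, and put $\mathbf y=F+\sigma\varepsilon\in\mathbb R^n$. Given $U$, the residual $\mathbf y_n-\hat u_n$ is a linear function of $P_{S^+}^\perp\mathbf y$. The law of $(U,\mathbf y)$ is invariant under the orthogonal group of $\mathbb R^n$. This group acts transitively on the pairs formed by a $D$-dimensional subspace and a unit vector orthogonal to it. Hence

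$$\mathbb E(\mathbf y_n-\hat u_n)^2=\kappa\;\mathbb E\|P_{S^+}^\perp\mathbf y\|^2,$$

where $\kappa$ depends only on $(n,m,D)$ and is the same for every invariant law.

To compute $\kappa$, let $U$ be spanned by $D$ independent standard Gaussian vectors, and let $\mathbf y$ be one more such vector. The classical formula for the prediction error of least squares [24] gives $\kappa\,(n-D)=1+D/(m-D-1)$.

In our model, $\mathbb E\|P_{S^+}^\perp\mathbf y\|^2=\mathbb E\|P_{S^+}^\perp F\|^2+\sigma^2(n-D)$. Subtracting the variance $\sigma^2$ of the independent noise at $x_n$, we find

$$\mathbb E(\hat u_n-F_n)^2=\frac{\sigma^2D}{m-D-1}+\frac{m-1}{m-D-1}\cdot\frac{\mathbb E\|P_{S^+}^\perp F\|^2}{n-D}\le8t|S|+C\sum_{k\notin S}b_k\le C\,\Psi(t).$$

Decreasing the moduli $|a_j|$ decreases every $b_k$. So the same estimator satisfies this bound on the whole prior in (1). ∎

## 5. Proof of Theorem 2

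Let $c_k=\langle F,v_k\rangle/\sqrt n$, where $k$ ranges over the indices with $\hat\lambda_k>0$. Almost surely $F$ lies in the range of $\mathbf K$, so $F=\sqrt n\sum_kc_kv_k$. We first control the empirical coefficients.

**Proposition 7.** *If $C_1$ is large enough and $\tau\le M$, then $\max_k|\hat c_k-c_k|\le\tau$ with probability at least $1-Cn^{-2}$.*

*Proof.* Let $\Pi$ be the projector onto the first $m'$ coordinates. Then

$$\hat c_k-c_k=\frac1{\sqrt n}\Big\langle F,\Big(\frac n{m'}\Pi-I\Big)v_k\Big\rangle+\frac{\sigma\sqrt n}{m'}\langle\varepsilon,\Pi v_k\rangle .$$

The law of $(Z,\varepsilon)$ is invariant under rotations of $\mathbb R^n$. We may therefore treat $\Pi$ as an independent, uniformly distributed projector of rank $m'$. For a unit vector $u$ and $0<x\le1$, such a projector satisfies [25]

$$\mathbb P\Big(\Big|\frac n{m'}\|\Pi u\|^2-1\Big|>x\Big)\le2e^{-cm'x^2}.$$

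Take $x=C'\sqrt{\log n/m}$ with a large universal $C'$. We have $x\le1$ once $C_1\ge C'^2$. Apply the inequality to the directions of $v_k$ and of $F/\|F\|\pm v_k$, for all $k$ (only to $v_k$ if $F=0$).

By polarization, with probability at least $1-Cn^{-2}$, the first term is at most $x\|F\|/\sqrt n$ for every $k$. On the same event, the second term is conditionally Gaussian with variance at most $2\sigma^2/m'$. Also $\|F\|^2\le CnM^2$ with probability at least $1-n^{-2}$. A Gaussian tail bound and a union bound finish the proof. ∎

*Proof of Theorem 2.* If $\tau>M$, the risk equals $\sum_kb_k=\Psi(\tau^2)$. Since $\Psi(\gamma t)\le\gamma\Psi(t)$ for $\gamma\ge1$, the claim holds in this case. Assume now that $\tau\le M$.

The points with $i>m'$ are exchangeable, and $m'\le n/2$. Therefore

$$\mathbb E(\hat F_n-F_n)^2\le\frac2n\,\mathbb E\|\hat F-F\|^2 .$$

Let $S=\{k:b_k>\tau^2\}$. Then $|S|\le M^2/\tau^2\le n/8$ for large $C_1$. On the event of Proposition 7, a retained coefficient has $|c_k|>\tau$ and error at most $\tau$, while a discarded one has $|c_k|\le3\tau$. Hence

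$$\frac1n\|\hat F-F\|^2\le9\sum_k\min\{c_k^2,\tau^2\}\le9\Big(4|S|\tau^2+\frac1n\|P_{S^+}^\perp F\|^2\Big).$$

By Proposition 6, the expectation of the right side is at most $C\,\Psi(\tau^2)$.

Outside that event we use $\|\hat F-F\|^2/n\le2(\|\tilde y\|^2+\|F\|^2)/n$. The right side has $L^2$ norm at most $CnM^2/m$. By the Cauchy–Schwarz inequality, this event contributes at most $CM^2/m$.

This proves the first assertion. The second follows from $\Psi(\gamma t)\le\gamma\Psi(t)$ and the lower bound of Theorem 1. ∎
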